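# PREDICTING IDENTIFICATION RATES FROM MULTIPLE DISCRIMINANT RATIOS

Claude

*Autonomous unpublished manuscript*

This report takes up questions left open by the probability plot of Wachter (c. 1976). That plot compares discriminant ratios with their null quantiles. It was devised to tell, early in a study of talker identification, whether the analysis would repay the effort. But a bent plot only rejects a null hypothesis. It does not say whether a new utterance can be assigned to its talker, how many discriminant coordinates to keep, or how to weight them.

We answer these questions for the balanced normal random effects model with zero grand mean and two unknown covariance matrices. The number of replicates is fixed, the population variance ratios are bounded, and the number of variables grows in proportion to the number of groups while remaining smaller. From the discriminant ratios alone we compute a forecast of the probability of correct identification, and we give a rule which asymptotically achieves it. No rule invariant under linear changes of the variables does better, even if it is told the population ratios. There is no assumption on how many of these ratios are nonzero, or on whether they produce outlying roots. For signals near or below the borderline of identifiability we also find the price of discarding coordinates. Proofs follow the statements and discussion.

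\* \* \*

We observe $p$ variables $k$ times on each of $m$ groups. Put $n=mk$, $\mu=1/k$, $\beta=p/n$. Let $u_g$ be $\sqrt k$ times the centroid of group $g$, let $B=\sum u_gu_g^*$, and let $W$ be the within-group matrix of sums of squares and products. The discriminant ratios $L_1>\dots>L_p$ solve $\det(B-x(B+W))=0$. Their null limit, Wachter's law, has density

$$\frac{\sqrt{(x-b_-)(b_+-x)}}{2\pi\beta x(1-x)},\qquad b_\pm=\Big(\sqrt{\mu(1-\beta)}\pm\sqrt{\beta(1-\mu)}\Big)^2 .$$

For $x>b_+$ put $R(x)=\sqrt{(x-b_-)(x-b_+)}$ and

$$q(x)=\frac{R(x)}{x(1-x)},\quad \theta_\pm(x)=\frac{x-\mu-\beta\pm R(x)}{2(1-x)},\quad \sigma^2(x)=1+\frac{(1-x)(\theta_+(x)+\mu)\,q(x)}{1-\mu}.$$

For $x\le b_+$ put $q=0$ and $\sigma=1$. The force needed to hold the $i$th root in place against the null density is

$$\phi_i=\frac{1-\mu-\beta}{1-L_i}-\frac{\mu-\beta}{L_i}-\frac2n\sum_j\frac{L_i-L_j}{(L_i-L_j)^2+n^{-2}} .$$

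Cut the indices into blocks $t^4\le i<(t+1)^4$, joining an incomplete last block to its predecessor. Let $\delta=\exp(-\sqrt{\log n})$. Let $q_i$ be the point of $[q(L_i)-\delta,\,q(L_i)+\delta]$ nearest to the mean of the forces over the block containing $i$. The **forecast** is $\hat\pi$, where $\Phi$ is the standard normal distribution function and

$$\rho_i=\frac{q_i}{\sigma(L_i)}\sqrt{\frac{L_i(1-L_i)}{1-\mu}},\quad \mathcal I=-\tfrac12\sum\log(1-\rho_i^2),\quad \mathcal V=\sum\rho_i^2,\quad \hat\pi=\Phi\Big(\frac{\mathcal I-\log m}{\sqrt{\mathcal V}}\Big).$$

When a new observation $Y$ arrives, replace $W$ by $W+YY^*$ and put $d=n-m+1$. Recompute $L_i$ and $\rho_i$. Find discriminant vectors with $Bv_i=L_i(B+W)v_i$ and $v_i^*(B+W)v_i=1$, and set

$$\xi_{gi}=v_i^*u_g\sqrt{m/L_i},\qquad \eta_i=v_i^*Y\sqrt{d/(1-L_i)} .$$

The **weighted rule** assigns $Y$ to the group with the largest score

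$$\iota_g=\sum_i\Big\{\frac{\xi_{gi}^2}2-\frac{(\xi_{gi}-\rho_i\eta_i/\sigma(L_i))^2}{2(1-\rho_i^2)}-\frac12\log(1-\rho_i^2)\Big\}.$$

Very strong signals call for something simpler. If the original roots have $\sum L_i-p\mu>\sqrt n\log n$, we set $\hat\pi=1$ and maximize $Y^*(B+W)^{-1}u_g$ instead, with the original $W$. We also use this default forecast, or default rule, when some $|\rho_i|\ge1$ leaves the corresponding formula undefined.

A rule, possibly randomized, is *invariant* if its decision is unchanged when all the observations, including $Y$, are multiplied by one nonsingular matrix. Our rule is invariant.

**Theorem 1:** Suppose

1. The group means are independent $N(0,\Gamma)$ vectors, and each observation is its group mean plus an independent $N(0,\Sigma)$ error, with $\Sigma$ nonsingular.
2. $Y$ is a further observation from a group $G$ chosen uniformly at random.
3. The eigenvalues $\theta_1,\dots,\theta_p$ of $\Sigma^{-1}\Gamma$ are bounded uniformly in $n$.
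4. $k\ge2$ is fixed and $\beta\to\beta_0$ with $0<\beta_0<\mu$.

Then for every continuous $f\ge0$ on $[0,1]$, the decision $\hat G$ of our rule satisfies

$$E\big[f(\hat\pi)\,(1\{\hat G=G\}-\hat\pi)\big]\to0 .$$

For any sequence of invariant rules, which may depend on $\theta_1,\dots,\theta_p$, the upper limit of the same expression is at most zero.

With $f=1$, the best invariant probability of success is $E\hat\pi+o(1)$, and our rule attains it. Other choices of $f$ show that the forecast is calibrated: among samples with forecast near $0.7$, the rule succeeds about seven times in ten.

**Theorem 2:** Suppose 1 to 4 hold, $\sum\theta_a=O(\sqrt n\log n)$, and $P(\mathcal V\le\log^2n)\to1$. Let $r=r(n)\le p$. Stop the sums defining $\mathcal I$, $\mathcal V$ and $\iota_g$ at $r$, and omit the provision for very strong signals. Then the conclusions of Theorem 1 hold, the competitors being all rules based on the recomputed roots and the coordinates $\xi_{gi},\eta_i$ with $i\le r$.

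Thus coordinate $i$ is worth $-\frac12\log(1-\rho_i^2)$, and identification requires a total of about $\log m$. Two cases show how different this is from counting significant roots.

**Theorem 3:** Suppose 1 to 4 hold.

(a) If all $\theta_a$ equal $\theta$ and $p\theta^2/\log m\to\tau\in(0,\infty)$, then $\mathcal I/\log m\to\frac12k\tau(1-\beta_0)$ in probability. If this limit exceeds 1, our rule succeeds with probability tending to one. If it is less than 1, every invariant rule fails with probability tending to one. In either case so does every rule confined, as in Theorem 2, to $o(p)$ leading coordinates.

(b) If $\sum\theta_a=o(\log m)$, every invariant rule fails with probability tending to one.

In (a) every root lies within $O(\theta)$ of a null sample, so the plot looks straight, and yet identification can be nearly perfect. In (b) a few large $\theta_a$ give conspicuous outliers (Wang & Yao (2017)), and yet identification is hopeless.

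The model is the probabilistic discriminant analysis of Ioffe (2006) and Prince & Elder (2007). When the distributions are known, identification is a problem of random coding. The comparison of mutual information with $\log m$ is then due to Willems et al. (2003), and the normal refinement goes back to Strassen; see Polyanskiy, Poor & Verdú (2010), whose converse argument we use. Zheng & Benjamini (2016) relate many-class Bayes error to mutual information. Abramovich & Pensky (2019) bound classification errors for many classes with few relevant variables. Wang & Hu (2026) study matching problems in which some covariances must be learned.

The forces $\phi_i$ are a two-sample form of the quantities in Stein's (1986) covariance estimator; see Loh (1991). Optimal reweighting of sample eigenvectors for estimation appears in Ledoit & Péché (2011), in Donoho, Gavish & Johnstone (2018), and, for variance components, in Xie & Johnstone (2026). We know of no earlier determination of the best identification rate when the covariances are unknown and $p$ is proportional to $n$. There are two difficulties. The competitors need not be linear or quadratic. And $\mathcal I$, a sum of $p$ terms, is needed to within $o(\sqrt{\log n})$, with any number of population ratios at or near the threshold for outliers.

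For the 19 roots of the talker data in Wachter (c. 1976), using $q(L_i)$ in place of $q_i$ gives $\mathcal I\approx8.5$ and $\mathcal V\approx9.8$, against $\log172\approx5.1$. This only illustrates the arithmetic. Our error bounds decay too slowly to vouch for so small a sample, and we have done no simulations. The proofs also use normality, balance, bounded ratios and the known grand mean, and they say nothing about rules which exploit a preferred set of variables.

\* \* \*

We turn to the proofs. The letters $c,C$ denote positive constants and $\Lambda$ a bound of the form $(\log n)^C$; all may change from line to line. An event is *likely* if its probability tends to one. We pass freely to subsequences. For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the operator norm and $\|\cdot\|_F$ to the Frobenius norm. The $N(0,K)$ density is $\gamma_K$. We quote four results.

- The singular values of a standard normal $N\times r$ matrix, $r\le N$, lie within $\sqrt r+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek (2001)).
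- If $x$ has independent standard normal or random sign entries, then $P(|x^*Mx-\operatorname{tr}M|>t)\le2\exp\{-c\min(t^2/\|M\|_F^2,\,t/\|M\|)\}$. This is the Hanson–Wright inequality (Rudelson & Vershynin (2013)).
- For symmetric $N\times N$ matrices and independent signs, $P(\|\sum\pm M_j\|>t)\le2N\exp\{-t^2/(2\|\sum M_j^2\|)\}$ (Tropp (2012)).
- When $\Gamma=0$ and 4 holds, it is likely that every root is within $n^{-1/2}$ of the corresponding quantile of Wachter's law. This follows from Yang (2020), Theorem 2.5, the null roots being distributed as squared canonical correlations.

By invariance take $\Sigma=I$ and $\Gamma=\Theta=\operatorname{diag}(\theta_a)$. Put $A=I+k\Theta$ and $\Delta=I-A^{-1}=\Theta(\Theta+\mu)^{-1}$. The $u_g$ are independent $N(0,A)$, and $W$ is formed from $n-m$ standard normal contrasts independent of them. Given these vectors and $G$, the law of $Y$ is $N(\sqrt\mu\,\Delta u_G,\ I+\mu\Delta)$.

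**Lemma 1:** It is likely that the original roots satisfy

$$c\operatorname{tr}\Theta-C\sqrt{n\log n}\le\sum L_i-p\mu\le C\operatorname{tr}\Theta+C\sqrt{n\log n}.$$

If $\operatorname{tr}\Theta/\sqrt{n\log n}\to\infty$, the default rule is likely to be correct.

*Proof.* Put $T=B+W$ and $\epsilon=\sqrt{(\log n)/n}$. For each of the $n$ independent vectors $x$, put $T_x=T-xx^*$. It is likely that all these matrices have eigenvalues in $[cn,Cn]$, and that $x^*T_x^{-1}x$ is within $O(\epsilon)$ of $t_1=\operatorname{tr}AT^{-1}$ for each $u_g$ and of $t_2=\operatorname{tr}T^{-1}$ for each contrast. Now $x^*T^{-1}x=x^*T_x^{-1}x/(1+x^*T_x^{-1}x)$. These numbers sum to $\sum L_i$ over the $u_g$, and to $p$ over all $x$. Hence

$$\sum L_i-p\mu=m(1-\mu)\Big(\frac{t_1}{1+t_1}-\frac{t_2}{1+t_2}\Big)+O(n\epsilon),$$

and $t_1-t_2$ is of exact order $\operatorname{tr}\Theta/n$. Likewise, for all $g$,

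$$Y^*T^{-1}u_g=\sqrt\mu\;u_G^*\Delta T_{u_g}^{-1}u_g\big/\big(1+u_g^*T_{u_g}^{-1}u_g\big)+O(\epsilon).$$

This is likely $O(\epsilon)$ for every $g\ne G$, and at least $c\operatorname{tr}\Theta/n-O(\epsilon)$ for $g=G$. ∎

Theorem 1 follows when $\operatorname{tr}\Theta/(\sqrt n\log n)\to\infty$. **From now on $\operatorname{tr}\Theta=O(\sqrt n\log n)$.** Also $W$ now includes $YY^*$, $T=B+W$, and $L$ is the diagonal matrix of recomputed roots. Quantities computed from the original roots carry a superscript $\circ$. The two sets interlace: $L_i^\circ\ge L_i\ge L_{i+1}^\circ$.

\* \* \*

Give the $v_i$ independent random signs, let $V$ have columns $v_i$, and put $H=(V^*)^{-1}=TV$, with columns $h_i$. Then $B=HLH^*$ and $W=H(I-L)H^*$. The matrix of the $u_g$ is $HL^{1/2}O^*$, and the matrix of the contrasts and $Y$ is $H(I-L)^{1/2}O'^*$, where $O$ and $O'$ have orthonormal columns. The rows of $\sqrt m\,O$ are the $\xi_g$, and the last row of $\sqrt d\,O'$ is $\eta$. An invariant rule is a function of $(L,O,O')$.

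Let $P_g$ be the law given $G=g$. Let $P_0$ be the law under which $Y$ is instead an independent $N(0,I)$ vector. Under $P_0$ the frames $O,O'$ are uniform, independent of each other and of $(H,L)$. By the usual Jacobian (Anderson (1958), Chapter 13), $(H,L)$ then has density proportional to

$$|\det H|^{n+1-p}e^{-\frac12\operatorname{tr}H^*H+\frac12\operatorname{tr}H^*\Delta HL}\prod_iL_i^{(m-p-1)/2}(1-L_i)^{(d-p-1)/2}\prod_{i<j}|L_i-L_j|.\tag1$$

Under $P_0$ the density of $\xi_g$ is $\nu_m(\xi)\propto(1-|\xi|^2/m)_+^{(m-p-2)/2}$, and that of $\eta$ is $\nu_d$.

The covariance of $(u_g,Y)$ is $\Sigma_0=\operatorname{diag}(A,I)$ under $P_0$. Call it $\Sigma_1$ under $P_g$. Put $\tilde\Delta=\operatorname{diag}(\Delta,\Delta)$ and

$$\Psi=\begin{pmatrix}-\Delta&\sqrt k\,I\\ \sqrt k\,I&I\end{pmatrix}(k+\tilde\Delta)^{-1},\qquad N=\begin{pmatrix}0&\sqrt\mu\,I\\ \sqrt\mu\,I&\Theta+\mu\end{pmatrix}.$$

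Calculation with $2\times2$ matrices gives $\Sigma_0^{-1}-\Sigma_1^{-1}=\tilde\Delta\Psi$ and $(I-\Psi\tilde\Delta\Sigma_0)^{-1}\Psi=N$. With $z=(\xi_g,\eta)$ and

$$F=\operatorname{diag}\big(\Delta^{1/2}HL^{1/2}/\sqrt m,\ \Delta^{1/2}H(I-L)^{1/2}/\sqrt d\,\big),$$

we therefore have

$$dP_g/dP_0=(\det\Sigma_0/\det\Sigma_1)^{1/2}\exp(\tfrac12z^*F^*\Psi Fz).\tag2$$

Put $\Xi=FF^*-\tilde\Delta\Sigma_0$. Let $S=\{a:\theta_a>n^{-1/4}\}$, with complement $\bar S$, so that $|S|\le Cn^{3/4}\log n$. Let $\mathcal E$ be the event that:

- (E1) the eigenvalues of $B$ and $W$ lie in $[cn,Cn]$;
- (E2) the empirical distribution function of the roots is uniformly within $n^{-1/5}$ of Wachter's;
- (E3) $\|B_{SS}/m-A_{SS}\|+\|W_{SS}/d-I\|\le n^{-1/9}$;
- (E4) $|\operatorname{tr}N\Xi|+\|\Xi\|_F^2\le\log^3n$.

This event is likely under $P_g$. The bound on singular values gives (E1) and (E3). Markov's inequality gives (E4), since $E\|\Xi\|_F^2\le C(1+\operatorname{tr}\Theta)^2/n$ and $\operatorname{tr}N\Xi=\operatorname{tr}\Theta(W/d-I)$. For (E2), write $B=A^{1/2}B_0A^{1/2}$ with $B_0$ null. Replacing $A_{SS}$ by $I$ changes $B$ by rank at most $2|S|$. Replacing the rest of $A$ by $I$ moves each root by $O(n^{-1/4})$. Interlacing accounts for $Y$, and Yang's theorem finishes the argument. On $\mathcal E$ the roots stay in $[c,1-c]$ and $\|\Xi\|\le Cn^{-1/9}$.

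**Lemma 2:** Put $\lambda=\operatorname{tr}\Theta/d$ and $J=\operatorname{diag}(I,(1+\lambda)I)$. On $\mathcal E$:

(a) The density of $(H,L)$ under $P_g$ is at most $\exp(C\log^3n)$ times its density under $P_0$.

(b) Under $P_g$, given $(H,L)$, the density of $z=(\xi,\eta)$ is $\psi\gamma_K$, where $cI\le K\le CI$ and

$$K=J^{-1}+F^*\big(N+O(n^{-1/9})\big)F.\tag3$$

Here $\psi\le C$, and $\psi$ does not depend on the signs of the $h_i$. It is a function of $|\xi|^2/\sqrt n$ and $|\eta|^2/\sqrt n$, uniformly Lipschitz within any bounded distance of their means under $\gamma_K$.

*Proof.* The function $\log\nu_d$ is concave in $t=|\eta|^2$. Its slope is $-(1+\lambda)/2$ at $t_\lambda=d-(d-p-2)/(1+\lambda)$, and nearby its second derivative is $O(1/n)$. Subtract the tangent at $t_\lambda$. This writes $\nu_d$ as a constant times $e^{-(1+\lambda)t/2}$ times a factor at most 1. On each window $|t-t_\lambda|\le C\sqrt n$ the factor is bounded below and has derivative $O(n^{-1/2})$. The same holds with $\lambda=0$, and for $\nu_m$. Normalizing gives

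$$\nu_m\le C\gamma_I\ \text{ everywhere},\qquad \nu_m\ge c\gamma_I\ \text{ where }\big||\xi|^2-p\big|\le C\sqrt n,\tag4$$

and likewise for $\nu_d$, $\nu_{m-1}$ and their marginals.

The nonzero eigenvalues of $F^*\Psi F$ are those of $(FF^*)^{1/2}\Psi(FF^*)^{1/2}$. This matrix is within $o(1)$ of $I-\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}\le(1-c)I$. So $K=(J-F^*\Psi F)^{-1}$ has the stated bounds, and Woodbury's identity gives (3).

By (2), the conditional density is a constant times $\gamma_K$ times the two factors just described. By (3) and (E4), the means of $|\xi|^2$ and $|\eta|^2$ under $\gamma_K$ are $p+O(\sqrt n)$ and $p/(1+\lambda)+\operatorname{tr}\Theta+O(\sqrt n)=t_\lambda+O(\sqrt n)$. Their variances are $O(n)$. The factors are thus bounded below with $\gamma_K$-probability at least $1/2$, which bounds the constant and proves (b).

For (a), integrate (2) against $\nu_m\nu_d\le C\gamma_I$. Since

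$$\det(I-F^*\Psi F)=(\det\Sigma_0/\det\Sigma_1)\det(I-N\Xi),$$

the result is at most $C\det(I-N\Xi)^{-1/2}$. Now use (E4). ∎

\* \* \*

The next lemma shows that the roots reveal what we need to know about $H$. Put $f_i=\Delta^{1/2}h_i/\sqrt n$, $w_i=|f_i|^2$ and $\alpha=1/700$. On $\mathcal E$ the $w_i$ are bounded.

**Lemma 3:** The following are likely under $P_g$.

(a) $w_j\le w_i+\Lambda/(j-i)$ for all $i<j$.

(b) $|\sum_{i\le r}(w_i-\phi_i)|\le\Lambda$ for all $r$, and likewise with $\phi_i^\circ$.

(c) $|w_i-q(L_i)|\le n^{-20\alpha}$ for all $i$, and $|f_i^*f_j|\le n^{-20\alpha}$ for all $i\ne j$.

(d) $|(\Theta-\theta_+(L_i))f_i|\le n^{-10\alpha}$ whenever $L_i>b_+$.

*Proof.* We use changes of variables, a standard device for Coulomb gases (compare Johansson (1998)). Define the *gain* of a one-to-one map to be the logarithm of its Jacobian times the ratio of (1) at the image to (1) at the original point. Under $P_0$ the exponential of the gain has expectation at most 1. So the gain exceeds $s$ with probability at most $e^{-s}$. By Jensen's inequality the same is true of the average gain of a random map. We work on $\mathcal E$, with $s=\log^4n$ unless stated otherwise. Lemma 2(a) then allows us to pass to $P_g$, for polynomially many maps at once. When one root is moved alone we regard (1) as a density for unordered roots.

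*Spacing.* Move $L_i$ by a Cauchy variable $t$ of scale $1/n$, conditioned on $|t|\le c$. Without the conditioning, $E\log|x+t|=\frac12\log(x^2+n^{-2})$, and conditioning changes this by $O(n^{-1}\log n)$ for $|x|\le1$. Also $nE|t|=O(\log n)$. The average gain is therefore

$$\tfrac12\sum_{j\ne i}\log\big(1+n^{-2}(L_i-L_j)^{-2}\big)+O(\log n).$$

So at most $C\log^4n$ roots lie within $1/n$ of any root. Hence there is an integer $\ell\le\Lambda$ such that any $\ell$ consecutive gaps total at least $2/n$, and

$$L_i-L_j\ge(j-i)/(n\ell)\qquad(j-i\ge\ell).\tag5$$

*Proof of (a).* Exchanging $h_i$ and $h_j$ has gain $\frac n2(L_i-L_j)(w_j-w_i)$. Use (5) if $j-i\ge\ell$, and boundedness otherwise.

*Proof of (b).* By (5) and interlacing, each $|\phi_i|$ and $|\phi_i^\circ|$ is at most $\Lambda$. So we may assume $r\le p-\ell$. Put $x_r=L_r-L_{r+\ell}$. Multiply the $\ell$ gaps making up $x_r$ by $1+\tau$, keeping $H$, the other gaps and the lower roots fixed. The Jacobian is $(1+\tau)^\ell$. Root $i$ moves by $\tau x_r\chi_i$, where $\chi_i$ is $(L_i-L_{r+\ell})/x_r$ truncated to $[0,1]$.

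Among the $O(\log n)$ relevant values $\tau=\pm2^{-j}$, take a pair with $1/(2n)\le|\tau|x_r\le1/n$. Then $|\tau|\le1/2$. Write $U(x)=(1-\mu-\beta)/(1-x)-(\mu-\beta)/x$. The gain is

$$\frac{n\tau x_r}2\Big\{\sum_i\chi_i(w_i-U(L_i))+\frac2n\sum_{i<j}\frac{\chi_i-\chi_j}{L_i-L_j}\Big\}+O(\Lambda).$$

Indeed at most $h+\ell$ pairs with $j-i=h$ have $\chi_i\ne\chi_j$, and by (5) each has second-order remainder $O(\ell^2/h^2)$. Using both signs of $\tau$ bounds the expression in braces by $\Lambda$.

Now discard the pairs with $j-i\le2\ell$, and replace $\chi_i$ by $1\{i\le r\}$. By (5) the cost is $O(\Lambda)$, so

$$\sum_{i\le r}w_i=\sum_{i\le r}U(L_i)-\frac2n\sum_{i\le r<j,\ j-i>2\ell}\frac1{L_i-L_j}+O(\Lambda).\tag6$$

The right side is $\sum_{i\le r}\phi_i+O(\Lambda)$, by (5) and the antisymmetry of the kernel in $\phi_i$. For the original roots use $L_i-L_{j-1}\le L_i^\circ-L_j^\circ\le L_{i-1}-L_j$. They inherit a bound like (5). Substituting them in the double sum of (6) costs at most a bounded number of rows, columns and diagonals, each $O(\Lambda)$. The single sum changes by $O(1)$. This proves (b).

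*Proof of (c).* The Stieltjes transform of $\beta$ times Wachter's law is

$$\mathfrak s(\zeta)=\frac{\sqrt{(\zeta-b_-)(\zeta-b_+)}-\zeta+\mu-\beta+2\beta\zeta}{2\zeta(1-\zeta)},$$

where the root behaves like $\zeta$ at infinity. So $u(x)=U(x)+2\operatorname{Re}\mathfrak s(x)$ equals $q(x)$ for $x\ge b_-$ and is negative for $x<b_-$. Both $u$ and $\mathfrak s$ are Hölder of order $1/2$ on the range in use.

Move $L_i$ by an amount uniform on $[t,t+1/n]$, where $t=\pm n^{-1/10}$. At the new position the averaged logarithmic kernel has variation $O(\log n)$. At the old position we bound the kernel above by truncating it at distance $1/n$. By (E2), the average gain is at least

$$\tfrac12nt\,(w_i-u(L_i))-Cn|t|^{3/2}-Cn^{4/5}\log n .$$

Take $s=n^{4/5}$. Then $|w_i-u(L_i)|\le Cn^{-1/20}$, except with probability $Cn\exp(-n^{4/5})$. Since $w_i\ge0$, the same bound holds with $q$ for $u$. This step used only (E2) and the bounds on $L$ and $\|H\|$.

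Next rotate the pair $h_i,h_j$ through an angle $t$. The gain is $n(L_i-L_j)(tf_i^*f_j+O(t^2))$. If $|L_i-L_j|\ge n^{-1/2}$, the choices $t=\pm n^{-1/10}$ give $|f_i^*f_j|\le Cn^{-1/10}$. Otherwise, rotation through $\pi/4$ changes (1) by a factor $e^{O(\sqrt n)}$. The preceding bound therefore applies to the rotated matrix too. In it $w_i$ has become $\frac12(w_i+w_j)+f_i^*f_j$, so $|f_i^*f_j|\le Cn^{-1/20}$.

*Proof of (d).* Condition on $L$. Let $x=L_i>b_+$, $\epsilon=n^{-1/15}$, $\zeta=x+\epsilon\sqrt{-1}$ and $M=\epsilon(L-\zeta)^{-1}$. Subscripts $S,\bar S$ on $H$ and $V$ select rows. In the next two maps, use the real and imaginary parts of $M$ separately, take $t=\pm n^{-1/10}$, and let $e,e'$ range over a $\frac14$-net of the unit sphere of $\mathbb R^S$. The choice $s=2n^{4/5}$ pays for the net. Both gains are linear in $t$ up to $O(nt^2)$, so their linear coefficients are $O(n^{9/10})$.

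The first map adds $tee'^*H_SM$ to $H_S$. Its Jacobian is $\prod_j(1+tM_{jj}e^*e')$, and it multiplies $\det H$ by $1+te^*V_SMH_S^*e'$. We obtain

$$(\operatorname{tr}M)I+(n+1-p)V_SMH_S^*-H_SMH_S^*+\Delta_{SS}H_SLMH_S^*=O(n^{9/10}).\tag7$$

The second map adds $tbe^*H_S$ to $H_{\bar S}$, where $b=V_{\bar S}MH_S^*e'$. The matrix $V_{\bar S}$ depends only on the part of $H_{\bar S}$ orthogonal to the rows of $H_S$. So this map is a shear preserving volume and $\det H$. Its linear coefficient is $-b^*(T-\Delta B)_{\bar SS}\,e$. Since $\|\Delta_{\bar S\bar S}\|\le Cn^{-1/4}$, we obtain

$$T_{S\bar S}V_{\bar S}MH_S^*=O(n^{9/10}).\tag8$$

Restrict $\Theta$ and $\Delta$ to $S$, and put $Z=H_SMH_S^*/n$. By (E3), $T_{SS}/n=I+\Theta+O(n^{-1/9})$. Then $H=TV$ and (8) give $V_SMH_S^*=(I+\Theta)^{-1}Z+O(n^{-1/10})$. Also $LM=\epsilon I+\zeta M$, and by (E2), $\operatorname{tr}M/n=\epsilon\,\mathfrak s(x)+O(n^{-1/10})$. Define

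$$y(\theta)=\frac{(\theta+\beta)(\theta+\mu)}{\theta(1+\theta)},\qquad \kappa(\theta)=\frac{\theta(1+\theta)}{\theta+\mu}.$$

Direct calculation shows that $\theta_\pm=\theta_\pm(x)$ are positive, that $\mathfrak s(x)=-\kappa(\theta_-)$, and that

$$y(\theta)-x=\frac{(1-x)(\theta-\theta_+)(\theta-\theta_-)}{\theta(1+\theta)}.\tag9$$

Thus (7) becomes

$$\Delta(y(\Theta)-\zeta)Z=\epsilon(\kappa(\Theta)-\kappa(\theta_-))+O(n^{-1/10}).$$

We have $\|\Delta^{-1/2}(y(\Theta)-\zeta)^{-1}\|\le C/\epsilon$, because $y(\theta)\ge c/\theta$ for small $\theta$. Hence

$$\Delta^{1/2}Z\Delta^{1/2}=\epsilon\,(y(\Theta)-\zeta)^{-1}(\kappa(\Theta)-\kappa(\theta_-))+O(n^{-1/30}).$$

The imaginary part of the left side dominates $f_{i,S}f_{i,S}^*$, where $f_{i,S}$ is the restriction of $f_i$ to $S$. Multiply on both sides by $\Theta-\theta_+$. By (9) and the Lipschitz continuity of $\kappa$, the main term becomes $O(\epsilon)$. So $|(\Theta-\theta_+)f_{i,S}|^2\le Cn^{-1/30}$. The rest of $f_i$ has squared length $O(n^{-1/4})$. ∎

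**Lemma 4:** Let $|w|$ be the Euclidean length of $(w_i)$. It is likely that all $|\rho_i|$ and $|\rho_i^\circ|$ are at most $1-c$, and that

$$\Big(\sum(q_i-w_i)^2\Big)^{1/2}\le\delta^{1/10}(1+|w|),\qquad |\mathcal I^\circ-\mathcal I|+|\mathcal V^\circ-\mathcal V|\le C(1+\delta^{1/10}\mathcal V).$$

The last bound also holds when the sums on its left are stopped at any $r$.

*Proof.* For $x>b_+$ we have $xq=\theta_+-\theta_-$, and so

$$(1-\mu)\sigma^2-x(1-x)q^2=1-\mu+(1-x)(\theta_-+\mu)q\ge1-\mu .$$

Since $|q_i-q(L_i)|\le\delta$, this bounds $|\rho_i|$, and likewise $|\rho_i^\circ|$.

Let $\bar w_t,\bar\phi_t$ be the means over block $t$, with $\bar w_t=0$ beyond the last block. Block $t$ has size of order $t^3$, so Lemma 3(b) gives $|\bar\phi_t-\bar w_t|\le\Lambda/t^3$. Average Lemma 3(a) over the adjacent blocks. For $i$ in block $t\ge2$ this gives

$$|w_i-\bar\phi_t|\le d_t:=\bar w_{t-1}-\bar w_{t+1}+\Lambda/t^3 .$$

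Averaging instead over all earlier indices bounds $\bar w_t$, and hence $d_t$, by $\Lambda(1+|w|)/t^2$. Summation by parts now gives

$$\sum_{t\ge t_0}t^3d_t^2\le\Lambda(1+|w|)\sum_{t\ge t_0}td_t\le\Lambda(1+|w|)^2/t_0 .$$

By Lemma 3(c), the interval onto which $\bar\phi_t$ is projected contains $w_i$. So $|q_i-w_i|\le\min(d_t,2\delta)$. Use the bound $2\delta$ for $i<t_0^4$, with $t_0=\lceil\delta^{-1/4}\rceil$. This proves the first inequality, and shows that $1+|w|^2$ and $1+\mathcal V$ have the same order.

The same argument applies to the block means of $\phi^\circ$ projected onto the intervals centered at $q(L_i)$. The functions $q$ and $\sqrt{x(1-x)}/\sigma(x)$ have bounded variation on $[c,1-c]$. By interlacing, replacing $L_i$ by $L_i^\circ$ in them makes changes whose absolute sum is bounded. Thus $\rho^\circ-\rho$ is a vector of bounded absolute sum plus a vector of length $O(\delta^{1/10}(1+|w|))$. The second inequality follows. ∎

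\* \* \*

Given $H$, the coordinates of $z$ are dependent, and someone who knew $H$ could exploit the dependence. The next lemma shows that ignorance of the signs of its columns is enough to destroy it. The method is the familiar one of bounding the second moment of a mixture. Matrices are cut into $2\times2$ blocks, one row of blocks for each pair $(\xi_i,\eta_i)$. A *sign matrix* $D$ is block diagonal, with independent uniformly chosen blocks $\pm I$.

**Lemma 5:** Suppose $K$ has order $2p$, $cI\le K\le CI$, and $-\Omega\le K-K^0\le\Omega$, where $K^0$ is block diagonal and $\|\Omega\|\le C$. Put $\omega_i=\operatorname{tr}\Omega_{ii}$. Suppose $\sum\omega_i^2\le\Lambda$ and $\|K_{ij}\|\le Cn^{-10\alpha}$ for $i\ne j$. If $z\sim N(0,K)$ is independent of $D$, then the law of $Dz$ is within $o(1)$ in total variation of $N(0,\operatorname{diag}(K_{ii}))$.

*Proof.* Add its own block diagonal to $\Omega$, and standardize each pair. We may then suppose $K_{ii}=I$ and $-\Omega\le K-I\le\Omega$. This implies $(K-I)^2\le C\Omega$.

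The set $\mathcal A=\{i:\omega_i>n^{-\alpha}\}$ has at most $n^{3\alpha}$ members. Therefore $\|K_{\mathcal{AA}}-I\|_F\to0$, and $z_{\mathcal A}$ is within $o(1)$ of standard normal. Condition on it, with $|z_{\mathcal A}|^2\le n^{4\alpha}$. The remaining coordinates are $N(b^0,I+Q)$. The regression formulas give $Q\ge-(1-c)I$ and $-C\Omega\le Q\le C\Omega$, where $\Omega$ is now restricted to those coordinates. They also give $|b^0|^2\le Cn^{4\alpha}$, $|b_j^0|^2\le Cn^{-13\alpha}$, $\sum\|Q_{jj}\|\le Cn^{3\alpha}$ and $\|Q_{jj}\|\le Cn^{-17\alpha}$. Hence

$$\sum_j\big(|b_j^0|^4+\|Q_{jj}\|^2\big)\le Cn^{-9\alpha}.\tag{10}$$

There is a matrix $M$ with $0\le M\le(1-c/2)I$, $M\le C\Omega$ and $Q+M\ge0$. To see this, split a vector as $v_1+v_2$ along the spectral subspaces of $\Omega$ above and below a level $c_1$. By Cauchy–Schwarz,

$$v^*Qv\ge-(1-c/2)|v_1|^2-C_1v_2^*\Omega v_2,$$

with $C_1$ independent of $c_1$. Take $c_1=1/(2C_1)$, and let $M$ be $1-c/2$ on the first subspace and $C_1\Omega$ on the second.

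The remaining coordinates can now be written $b+z'$, with independent $b\sim N(b^0,Q+M)$ and $z'\sim N(0,I-M)$. Discard the unlikely event that $|b_j|^2>\omega_j\log^2n+2|b_j^0|^2$ for some $j$. Then $\max|b_j|^2\le\Lambda n^{-\alpha}$ and $\sum|b_j|^4\le\Lambda$. It suffices to show that the resulting density of $D(b+z')$, relative to $\gamma_I$, has second moment at most $1+o(1)$.

Let $b'$ be an independent copy of $b$. Put $X=M^{1/2}DM^{1/2}$ and $y=(M^{1/2}Db',\,M^{1/2}Db)$. Gaussian integration shows that the second moment is the expectation, over the retained $b,b'$ and over $D$, of

$$\det(I-X^2)^{-1/2}\exp\Big\{b^*Db'-\tfrac12y^*\begin{pmatrix}I&X\\X&I\end{pmatrix}^{-1}y\Big\}.\tag{11}$$

Fix $b,b'$. Tropp's inequality gives $\|X\|\le n^{-\alpha/4}$, except with probability $\exp(-n^c)$. Both $\|X\|_F^2$ and $|y|^2$ are nonnegative quadratic forms in the signs. Their matrices have trace at most $\Lambda$ and norm at most $\Lambda n^{-\alpha}$. For the first, bound the row sums $\sum_l\|M_{jl}\|_F^2$ by $C\omega_j$; for the second, use $\max|b_j|^2$ and $\max|b_j'|^2$. By Hanson–Wright, each form is within $n^{-\alpha/4}$ of its mean, except with probability $\exp(-n^c)$.

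Expression (11) is always at most $\exp(b^*Db'+C\|X\|_F^2)$, whose second moment over $D$ is at most $e^\Lambda$. The exceptional signs therefore contribute $o(1)$. For the other signs, (11) is at most

$$\exp\Big\{b^*Db'+\tfrac12\sum_j\big(\|M_{jj}\|_F^2-b_j^*M_{jj}b_j-b_j'^*M_{jj}b_j'\big)+o(1)\Big\}.$$

Put $C_j=b_jb_j^*-M_{jj}$ and define $C_j'$ likewise. Since $\cosh t\le e^{t^2/2}$, the average over signs is at most $\exp\{\frac12\sum\operatorname{tr}C_jC_j'+o(1)\}$.

Finally fix $b'$, so that $\sum\|C_j'\|^2\le\Lambda$, and remove the restriction on $b$. The exponent is a quadratic polynomial in a Gaussian vector. Its mean is $o(1)$ by (10), because $EC_j=b_j^0b_j^{0*}+Q_{jj}$. Its variance is at most

$$C\Big(\max_j\sum_l\|(Q+M)_{jl}\|_F^2+\max_j|b_j^0|^2\Big)\sum_j\|C_j'\|^2\le\Lambda n^{-\alpha}.$$

Diagonalizing the polynomial shows that its exponential has mean $1+o(1)$, uniformly in $b'$. ∎

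\* \* \*

**Proof of Theorem 1.** Let $\mathcal H$ record $L$, and $H$ up to the signs of its columns. Its law does not depend on $G$. Condition on $\mathcal H$, on the likely set where $\mathcal E$ and the conclusions of Lemmas 3 and 4 for the recomputed roots hold. By Lemma 2, $z=(\xi_G,\eta)$ has density $\psi\bar\gamma$, where $\bar\gamma$ is the average of $\gamma_{DKD}$ over sign matrices. Let $\pi'=\Phi((\mathcal I-\log m)/\sqrt{\mathcal V})$, computed from the recomputed roots.

Read off the blocks of $K$ from (3) and Lemma 3(c),(d). Off the diagonal they are $O(n^{-10\alpha})$. On the diagonal, $\xi_i$ has variance $1+O(n^{-1/9}w_i)$, and its covariance with $\eta_i$ is

$$w_i\sqrt{L_i(1-L_i)/(1-\mu)}+O(n^{-1/9}w_i).$$

The variance of $\eta_i$ is

$$\tilde\sigma_i^2=1+(1-L_i)f_i^*(\Theta+\mu)f_i/(1-\mu)+O(n^{-1/9})=\sigma^2(L_i)+O(n^{-10\alpha}).$$

Let $\hat\gamma$ be the density under which the pairs $(\xi_i,\eta_i/\tilde\sigma_i)$ are independent standard bivariate normal, with correlations $\rho_i$. By Lemma 4, its covariance differs from $\operatorname{diag}(K_{ii})$ by $O(\delta^{1/10}(1+\sqrt{\mathcal V}))$ in Frobenius norm.

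*The true score.* We claim that, uniformly for $|t|\le2(\log n)^{1/8}$,

$$P(\iota_G>\log m+t\mid\mathcal H)=\pi'+o(1).\tag{12}$$

Apart from a constant, the score is a quadratic form with diagonal blocks of size $O(|\rho_i|)$, and it is unaffected by signs. Also $\mathcal V/2\le\mathcal I\le C\mathcal V$.

Suppose $\mathcal V>\log^3n$. Under $\gamma_K$ the score has mean $\mathcal I+o(\mathcal V)$ and variance $O(\mathcal V)$. Since $\psi\le C$, both sides of (12) are $1-o(1)$.

Suppose $\mathcal V\le\log^3n$. Lemma 5 applies with $K^0=J^{-1}$ and $\Omega=CF^*F$, since then $\omega_i\le Cw_i$. Thus $\bar\gamma$ is within $o(1)$ of $\hat\gamma$ in total variation. Replacing $\sigma(L_i)$ by $\tilde\sigma_i$ changes $\iota_G$ by $o(1)$ in probability. Call the new score $\tilde\iota$. Under $\hat\gamma$,

$$\tilde\iota=\mathcal I+\sum\rho_i\zeta_i\zeta_i'$$

with independent standard normal $\zeta_i,\zeta_i'$. If $\mathcal V\le\sqrt{\log n}$, both sides of (12) are $o(1)$.

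Otherwise Lyapunov's theorem shows that $(\tilde\iota-\mathcal I)/\sqrt{\mathcal V}$ and the standardized $|\xi|^2$, $|\eta|^2$ are asymptotically jointly normal. The correlations of the first with the other two are $O(\sqrt{\mathcal V/n})$. The factor $\psi$ is a bounded, locally equicontinuous function of those two, with mean $1+o(1)$ under $\hat\gamma$. It therefore does not change the limiting law of the first. As $t=o(\sqrt{\mathcal V})$, this proves (12).

*The false scores.* Fix $t=(\log n)^{1/8}$. By (2), given $\mathcal H$ and $z$, the other rows of $O$ have their conditional $P_0$ law. So for $g\ne G$, the vector $\xi_g$ is distributed as

$$\sqrt{m/(m-1)}\,(I-\xi_G\xi_G^*/m)^{1/2}\xi',\qquad \xi'\sim\nu_{m-1}.$$

It is likely that $|\xi_G|^2\le(1-c)m$. Then (4) and $|\xi_g|^2\le m$ bound the conditional density of $\xi_g$ by $C\gamma_I$. For every $\eta$, the integral of $e^{\iota_g}$ against $\gamma_I$ is 1. The chance that any false score exceeds $\log m+t$ is thus at most $Ce^{-t}+o(1)$. By (12), the weighted rule succeeds with conditional probability at least $\pi'-o(1)$.

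*The converse.* We show that, given $\mathcal H$, no function of $(L,O,O')$ succeeds with probability above $\pi'+o(1)$. Only $\mathcal V\le\log^3n$ needs proof. Let $\hat\gamma_2$ be the $\eta$-marginal of $\hat\gamma$. Define a reference measure $P_*$ of mass at most 1 as follows: $O$ is uniform; $\eta$ is independent of it, with density $\hat\gamma_2$ restricted to the support of $\nu_d$; and $O'$ given $\eta$ is as under $P_0$. By (2), the density of $P_g(\cdot\mid\mathcal H)$ relative to $P_*$ is

$$\mathcal R_g=\frac{(\psi\bar\gamma)(\xi_g,\eta)}{\nu_m(\xi_g)\,\hat\gamma_2(\eta)} .$$

Split the event of success according to whether $\mathcal R_G>me^{-t}$. For any rule,

$$P(\hat G=G\mid\mathcal H)\le P(\mathcal R_G>me^{-t}\mid\mathcal H)+e^{-t}\sum_gP_*(\hat G=g),$$

and the last sum is at most 1. Now

$$\log\mathcal R_G=\log(\psi\bar\gamma/\hat\gamma)(z)+\tilde\iota+\log(\gamma_I/\nu_m)(\xi_G).$$

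The first term is likely at most $C$, since $\psi\le C$ and $\bar\gamma$ is close to $\hat\gamma$ in total variation. The last is bounded above in probability, by (4). So (12) bounds the probability of success by $\pi'+o(1)$.

*The forecast.* Lemma 4 shows that the formula for $\hat\pi$ differs from $\pi'$ by $o(1)$ in probability. Indeed both tend to 0 if $\mathcal V\le\sqrt{\log n}$, both tend to 1 if $\mathcal V>\log^3n$, and in between $\mathcal I$ and $\mathcal V$ change by $O(1)$.

By Lemmas 1 and 4, the defaults are unlikely to be used unless $\operatorname{tr}\Theta\ge c\sqrt n\log n$. In that case $\sum w_i=\operatorname{tr}\Delta T/n\ge c\operatorname{tr}\Theta$, so $\mathcal V\ge c\log^2n$ by Cauchy–Schwarz. Then both forecasts tend to 1, and both rules are likely to be correct.

Finally, $f(\pi')$ is a function of $\mathcal H$ and $f$ is uniformly continuous. Taking expectations of the conditional bounds proves the theorem. ∎

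**Proof of Theorem 2.** By Lemma 4 it is likely that the recomputed $\mathcal V$ is at most $\log^3n$. So $\bar\gamma$ is close to $\hat\gamma$, and the same is true of their marginals on the first $r$ pairs. The proofs of (12), of the bound on false scores, and of the comparison of forecasts apply to the truncated sums as they stand.

For the converse, observe only the first $r$ columns of $O$ and the first $r$ entries of $\eta$. Given row $g$ of those columns, the other rows have the same law under $P_g$ as under $P_*$, by invariance under rotations fixing coordinate $g$. So $\mathcal R_g$ is replaced by the corresponding ratio of marginal densities. The marginal of $\psi\bar\gamma$ is at most $C$ times that of $\bar\gamma$, and (4) holds for marginals. The rest is unchanged. ∎

**Proof of Theorem 3.** In both parts the defaults are unlikely to be used.

In (a), $\Delta$ is scalar. By (1), under $P_0$ and given $L$, the matrix $H(I-\Delta L)^{1/2}$ has a Wishart Gram matrix with $n+1$ degrees of freedom. Thus $(1-\Delta L_i)|h_i|^2$ is $\chi^2_{n+1}$. By Lemma 2(a), it is likely that $w_i=k\theta(1+o(1))$ uniformly in $i$. Lemma 3(c) then gives $\sigma(L_i)\to1$ and $\rho_i\to0$ uniformly. The mean of $x(1-x)$ under Wachter's law is $\mu(1-\mu)(1-\beta)$. Hence Lemma 4 gives

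$$2\mathcal I\sim\mathcal V\sim kp\theta^2(1-\beta_0),$$

while any $o(p)$ terms of these sums total $o(\log m)$. Apply Theorems 1 and 2.

In (b), $|w|^2\le C\sum w_i\le C\operatorname{tr}\Theta=o(\log m)$. So $\hat\pi\to0$ in probability, and Theorem 1 applies. ∎
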